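\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Mixing and Sharp Thresholds for\\ Powers of Strongly Log-Concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\pi$ be a strongly log-concave (SLC) distribution on subsets of $[n]$, and let $\nu(S)\propto\pi(S)^\alpha\one\{|S|\le d\}$. For $\alpha\in[0,1]$, Robinson, Sra and Jegelka gave a Markov chain for $\nu$ with a mixing bound of order $d^{5/2}2^d$. We show that the true worst-case factor for their chain is $\Theta(d^2)$, and that a simpler chain mixes in $O(d\log d)$ steps from every starting set, with no assumption on the support. The range of exponents is sharp: for each $\alpha>1$, sampling can require exponentially many evaluations of $\pi$. For strongly Rayleigh $\pi$ the threshold moves to $2$. Our chain then mixes in $\mathrm{poly}(d)$ steps for all $\alpha\le2$, while for each $\alpha>2$ it is exponentially slow on some determinantal point processes.
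\end{abstract}

\section{Introduction}

Determinantal point processes (DPPs) and strongly Rayleigh (SR) measures are standard models for diverse subsets. Robinson, Sra and Jegelka \cite{RSJ} proposed the larger class of strongly log-concave (SLC) distributions, together with two controls: an exponent $\alpha$ for the strength of repulsion, and a budget $d$ for the size of the set. The model is
\begin{equation}\label{eq:nu}
\nu(S)\propto\pi(S)^\alpha\,\one\{|S|\le d\},\qquad S\subseteq[n].
\end{equation}
Their main sampling theorem treats $0\le\alpha\le1$ and supports that are the independent sets of a matroid. It bounds the mixing time of a Metropolis--Hastings chain by
\begin{equation}\label{eq:old}
O\Big(d^{5/2}2^d\Big(\log\log\Big\{\tbinom{d}{|S_0|}\tfrac1{\nu(S_0)}\Big\}+\log\tfrac1\varepsilon\Big)\Big).
\end{equation}
Their experiments suggested roughly linear growth in $d$, and they left the gap open. We close it. We also determine what happens for $\alpha>1$, the range in which the exponent strengthens repulsion.

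\paragraph{Contributions.}
\begin{itemize}
\item For every SLC $\pi$ and $\alpha\in[0,1]$, an add--delete--swap chain mixes in $O(d\log(d/\varepsilon))$ steps, whatever $n$, the weights and the starting set are (Algorithm~\ref{alg}, Theorem~\ref{thm:main}).
\item For the chain of \cite{RSJ} itself, we replace $d^{5/2}2^d$ in \eqref{eq:old} by $d^2$ and prove a matching lower bound (Theorem~\ref{thm:rsj}).
\item For every $\alpha>1$, we prove an unconditional exponential query lower bound for SLC $\pi$ (Theorem~\ref{thm:oracle}).
\item For SR $\pi$, we prove that Algorithm~\ref{alg} mixes in $\mathrm{poly}(d)$ steps for all $\alpha\le2$, and that $2$ cannot be increased (Theorems~\ref{thm:sr} and~\ref{thm:slow}).
\end{itemize}

\subsection{Related work}

\textbf{Sets of fixed size.} For $d$-homogeneous SLC distributions, rapid mixing is due to Anari, Liu, Oveis Gharan and Vinzant \cite{ALOV}, and entropy contraction to Cryan, Guo and Mousa \cite{CGM}. The tight bound $O(d\log(d/\varepsilon))$ is due to Anari et al.\ \cite{ALOVV}. We use these results, and our warm start argument follows \cite{ALOVV}.

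\textbf{Sets of varying size.} Li, Jegelka and Sra \cite{LJS} sample SR measures by adding dummy elements. Chains with $O(n\log n)$ steps for independent sets of a matroid appear in \cite{ALOVV,CGZZ}. For SLC distributions with downward closed support, Chen et al.\ \cite{CCCYZ} show that Glauber dynamics mixes in $O((1+r_{\max})n\log\log\nu_{\min}^{-1})$ steps, where $r_{\max}=\max\nu(S\cup i)/\nu(S)$. Our step count involves none of $n$, $r_{\max}$, $\nu_{\min}$, although each step uses up to $n+1$ evaluations.

A remark in the arXiv version of \cite{ALOVV} states an $O(d\log(d/\varepsilon))$ bound for uniform independent sets of a rank $d$ matroid, by way of the degree $d$ homogenization. That polynomial need not be log-concave: for the uniform matroid of rank two on three elements it specializes to $y^2+3yz+3z^2$. Theorem~\ref{thm:main} gives a chain with the stated bound.

\textbf{Exponents above one.} Mariet, Sra and Jegelka \cite{MSJ} give instance-dependent mixing bounds for powers of SR measures. Ohsaka \cite{Ohsaka} proves hardness for very large constant powers of DPPs. Recently OpenAI \cite{OAI} and Chen and Liu \cite{CL} showed how to approximately count common bases of two matroids. Theorem~1.6 of \cite{CL}, applied to $\pi^{\alpha/2}$ and its complement, already yields a polynomial-time algorithm for SR $\pi$ and $\alpha\le2$, so tractability in that range is not our claim. Its counting cost is $\widetilde O(n^{11}(n+\log\mathcal R)^2\varepsilon^{-2})$, where $\mathcal R$ measures the range of the weights. Both algorithms enlarge the state space and learn auxiliary weights. We show that the plain local chain suffices, with a step count independent of $n$ and $\mathcal R$. A key input is the transport lemma of \cite{OAI}.

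\textbf{Other techniques.} We use the entropy conservation method of Chen and Eldan \cite{CE}, applied to the single statistic $|S|$. We also use domain sparsification \cite{AD,ADVY} as a proof device, and the hidden-set method for query lower bounds \cite{FMV}.

\section{Background and setup}

\paragraph{Notation.} We write $S+i$ and $S-i$ for adding and removing an element, and set $0^0=0$. The generating polynomial of $\pi$ is $f_\pi(z)=\sum_S\pi(S)z^S$. We assume that $d\ge1$ and that the right side of \eqref{eq:nu} is not identically zero. For a finite measure $m$, with total mass $|m|$, put
\[
\Var_mF=\min_c\sum_am(a)(F(a)-c)^2,\qquad
\Ent_mF=\inf_{c>0}\sum_am(a)\Big(F(a)\log\frac{F(a)}c-F(a)+c\Big),
\]
the latter for $F\ge0$. Both are convex in $F$. As functions of $m$ they are nondecreasing, positively homogeneous and superadditive.

\paragraph{Exchange walks.} Let $\omega$ be a measure on sets of size $D$. For $|R|=D-1$, the \emph{star} $\omega_R$ is the restriction of $\omega$ to supersets of $R$. Define
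\[
\cL_\omega(F)=\sum_R\Ent_{\omega_R}F,\qquad \cV_\omega(F)=\sum_R\Var_{\omega_R}F .
\]
The \emph{base exchange walk} removes a uniformly random element, leaving $R$, and draws the next state from $\omega_R/|\omega_R|$. As in \cite{RSJ}, $t_{S_0}(\varepsilon)$ is the first time at which a chain started at $S_0$ is within $\ell_1$ distance $\varepsilon\in(0,1)$ of stationarity. Starting states always lie in the support.

\paragraph{SLC and SR distributions.} A polynomial with nonnegative coefficients is SLC if each of its partial derivatives, of any order including zero, vanishes or is log-concave on the positive orthant. A measure is SLC if its generating polynomial is. It is SR if that polynomial has no zero with all imaginary parts positive. A set $J\subseteq\mathbb Z^N$ is M-convex if, whenever $a,b\in J$ and $a_i>b_i$, there is $j$ with $a_j<b_j$ and $a-e_i+e_j\in J$. We rely on the following results.

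\begin{enumerate}
\item[(F1)] \cite{BH} A homogeneous polynomial with nonnegative coefficients is SLC if and only if its support is M-convex and the Hessian of each quadratic partial derivative has at most one positive eigenvalue. This class is closed under limits, products, nonnegative directional derivatives, nonnegative linear substitutions, taking the multiaffine part, and polarization (replacing $y^j$ by $\binom Dj^{-1}$ times the $j$th elementary symmetric polynomial in $y_1,\dots,y_D$). Members with all coefficients positive are dense. The polynomial $\sum_ka_k\frac{x^ky^{N-k}}{k!(N-k)!}$ is SLC if and only if $(a_k)$ is log-concave with no internal zeros.
\item[(F2)] \cite{BH}, \cite[Appendix A.2]{RSJ} If a symmetric nonnegative matrix has at most one positive eigenvalue, so does its entrywise power with exponent $\alpha\in[0,1]$.
\item[(F3)] \cite{CGM} If $\omega$ is $D$-homogeneous and SLC, removing a random element contracts relative entropy by the factor $1-1/D$. Equivalently, by the chain rule, $\Ent_\omega F\le\cL_\omega(F)$.
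\item[(F4)] \cite[Lemma 23]{ALOVV} For such $\omega$, sets $S,T$ in its support and $u\in S\setminus T$, some $j\in T\setminus S$ satisfies $\omega(S)\omega(T)\le2^{O(D)}\omega(S-u+j)\omega(T-j+u)$.
\item[(F5)] \cite{BBL,BH} SR measures are SLC. They stay SR under complementation, conditioning on the presence or absence of an element, nonnegative linear substitutions that keep $f_\pi$ multiaffine, and restriction to two consecutive sizes $k-1,k$. In the last case they also stay SR when a new element is added to every set of size $k-1$.
\end{enumerate}

\section{Tools for non-homogeneous SLC distributions}\label{sec:tools}

We first remove the matroid hypothesis from the scaled homogenization theorems of \cite{RSJ}. The two theorems of this section are proved in Appendix~\ref{app:tools}.

\begin{theorem}\label{thm:hom}
Let $\pi$ be SLC, $0\le\alpha\le1$ and $D\ge d$. For every positive log-concave sequence $\phi(0),\dots,\phi(d)$, the following polynomial is SLC:
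\[
\sum_S\phi(|S|)\,\nu(S)\,z^S\frac{y^{D-|S|}}{(D-|S|)!}.
\]
\end{theorem}

For $D\ge d$, add $D$ dummy elements to the ground set. Write $K(T)=|T\cap[n]|$ and define the \emph{padded distribution}
\[
\nu_D(T)=\binom D{K(T)}^{-1}\nu(T\cap[n]),\qquad T\subseteq[n+D],\ |T|=D .
\]
If $T\sim\nu_D$ then $T\cap[n]\sim\nu$. The case $D=d$ is the symmetric homogenization used in \cite{RSJ}. In general $\nu_D$ is not SLC, because the factorials of Theorem~\ref{thm:hom} are missing. A weak Gaussian penalty on the size makes up for them.

\begin{cor}\label{cor:tilt}
In the setting of Theorem~\ref{thm:hom}, let $s\ge s_0:=\log\frac{D-d+2}{D-d+1}$. Then $e^{-s(K-x)^2/2}\nu_D$ is SLC for every real $x$.
\end{cor}
\begin{proof}
Take $\phi(k)=(D-k)!\,e^{-s(k-x)^2/2}$. For $1\le k\le d-1$ we have $\phi(k-1)\phi(k+1)/\phi(k)^2=\frac{D-k+1}{D-k}e^{-s}\le1$. Apply Theorem~\ref{thm:hom} and polarize.
\end{proof}

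So $\nu_D$ becomes SLC once we observe $K$ through Gaussian noise of variance about $D-d$. Since $K$ has variance at most $d$, the observation reveals little when $D=2d$. This gives our basic inequality.

\begin{theorem}\label{thm:ent}
Let $\pi$ be SLC, $0\le\alpha\le1$ and $D\ge d$. For all $F\ge0$,
\[
\Ent_{\nu_D}F\le\frac{D+1}{D-d+1}\,\cL_{\nu_D}(F).
\]
\end{theorem}

\section{Sampling with exponent at most one}\label{sec:low}

Our sampler is the base exchange walk for $\nu_{2d}$, with the dummies forgotten. To describe it, fix $R\subseteq[n]$ of size $j<D$. There are $\binom D{j+1}$ sets $R'$ of size $D-1$ with $R'\cap[n]=R$. Under $T\mapsto T\cap[n]$, the star of $\nu_D$ at each of them maps to $\binom D{j+1}^{-1}\lambda^D_R$, where
\begin{equation}\label{eq:star}
\lambda_R^D=(D-j)\,\nu(R)\,\delta_R+\sum_{i\in[n]\setminus R}\nu(R+i)\,\delta_{R+i}.
\end{equation}
Hence $T\cap[n]$ is itself a Markov chain, reversible for $\nu$. We abbreviate $\lambda_R=\lambda^{2d}_R$.

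\begin{algorithm}[ht]
\caption{Padded exchange walk for $\nu$}\label{alg}
\begin{algorithmic}[1]
\State Start at any $S$ with $\nu(S)>0$
\For{$t=1,2,\dots$}
\State With probability $|S|/(2d)$, let $R$ be $S$ minus a uniformly random element; otherwise let $R=S$
\State Give $R$ weight $(2d-|R|)\nu(R)$, and give $R+i$ weight $\nu(R+i)$ for each $i\notin R$
\State Draw the new $S$ with probability proportional to these weights
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\pi$ be SLC and $0\le\alpha\le1$. Each step of Algorithm~\ref{alg} contracts relative entropy to $\nu$ by the factor $1-\frac1{4d}$. There is an absolute constant $C$ such that, for every starting set $S_0$,
\[
t_{S_0}(\varepsilon)\le10\,d\log(Cd/\varepsilon).
\]
\end{theorem}

The order $d\log d$ is attained. For the uniform distribution on $d$-subsets of a very large ground set, every initial element has to be replaced, and the coupon collector bound applies.

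We next consider the sampler of \cite[Algorithm 1]{RSJ}. It is the Metropolis--Hastings chain with target $\nu_d$ whose proposal is the base exchange walk for
\begin{equation}\label{eq:proposal}
\mu(T)=\frac{(d/e)^{d-K(T)}}{(d-K(T))!}\,\nu_d(T).
\end{equation}

\begin{theorem}\label{thm:rsj}
Let $\pi$ be SLC, $0\le\alpha\le1$ and $d\ge3$. Each step of this chain contracts relative entropy to $\nu_d$ by the factor $1-\frac1{5d^2}$. Started at $T_0$, it is within $\varepsilon$ of $\nu_d$ at all times
\[
t\ge5d^2\Big(\log\log\frac1{\nu_d(T_0)}+\log\frac2{\varepsilon^2}\Big).
\]
Conversely, there are a product distribution $\nu$ and a state with $\nu_d(T_0)=\frac12$ for which $t_{T_0}(\varepsilon)\ge\frac{d^2}{2e}\log\frac1\varepsilon$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:mix}.

\section{Sampling with exponent above one}\label{sec:high}

It is shown in \cite{RSJ} that exponents above one can destroy strong log-concavity. We show that they can also defeat every sampling algorithm.

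\begin{theorem}\label{thm:oracle}
For every $\alpha>1$ there is $c>0$ such that the following holds for infinitely many $n$, with a suitable $d$. Suppose a randomized algorithm, given an evaluation oracle for any SLC $\pi$ with support $\binom{[n]}d$, outputs a set whose law is within $\ell_1$ distance $\frac12$ of $\nu$. Then it makes at least $e^{cn}$ queries in the worst case.
\end{theorem}

SR measures behave better, because their complements are also SLC.

\begin{theorem}\label{thm:sr}
Let $\pi$ be SR, $1\le\alpha\le2$ and $M=\min\{n,d^6\}$. The spectral gap $\gamma$ of Algorithm~\ref{alg} satisfies $1/\gamma=O(Md^5)$, and $1/\gamma=O(Md^3)$ if $\pi$ is homogeneous. For every starting set $S_0$,
\[
t_{S_0}(\varepsilon)=O\big(\gamma^{-1}(d^2+\log(1/\varepsilon))\big).
\]
The implied constants are absolute.
\end{theorem}

The proof, in Appendix~\ref{app:sr}, writes $\pi^\alpha=\psi^2$ with both $\psi$ and its complement SLC. The transport lemma of \cite{OAI} then controls covariances by an energy with conductances $\psi(S)\psi(T)$. These can be far larger than the conductances of the walk, so we first smooth the test function along heavy exchanges. Sparsification then removes the dependence on $n$, and log-concavity of the size distribution handles the budget.

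\begin{theorem}\label{thm:slow}
For every $\alpha>2$ there is $c>0$ such that, for all large even $d$, some $d$-homogeneous DPP $\pi$ on $2d$ elements has the following property. Every Markov chain with stationary distribution $\nu$ that replaces at most one element per step has $t_{S_0}(\frac12)\ge e^{cd}$ for some $S_0$.
\end{theorem}

Theorems~\ref{thm:oracle} and~\ref{thm:slow} are proved in Appendix~\ref{app:lower}.

\section{Discussion}

Algorithm~\ref{alg} mixes in polynomial time on all SLC inputs exactly when $\alpha\le1$, and on all SR inputs exactly when $\alpha\le2$. For $\alpha\le1$, allowing the size to vary costs only a constant factor over the fixed-size bound.

Two questions remain. We do not expect the polynomial in Theorem~\ref{thm:sr} to be optimal, and its true degree may depend on $\alpha$. Also, Theorem~\ref{thm:slow} concerns local chains only. We have not shown that powers $\alpha>2$ of DPPs are hard for all algorithms.

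\appendix

\section{Proofs for non-homogeneous SLC distributions}\label{app:tools}

\subsection{Scaled homogenization with arbitrary support}

\begin{proof}[Proof of Theorem~\ref{thm:hom}]
We check the two conditions in (F1).

\emph{Support.} Let $\one_A,\one_B$ be the endpoints of an edge of the Newton polytope of $f_\pi$, and let $c\in\mathbb R^n$ be a linear functional maximized exactly on this edge. In $\partial^{A\cap B}f_\pi$, substitute $z_i\mapsto t^{c_i}z_i$, normalize, and let $t\to\infty$. The limit $\pi(A)z^{A\setminus B}+\pi(B)z^{B\setminus A}$ is log-concave. Hence so is $\pi(A)x^{|A\setminus B|}+\pi(B)$ on $x>0$, which forces $|A\setminus B|\le1$. Likewise $|B\setminus A|\le1$.

Thus every edge of the convex hull of $J=\{(\one_S,D-|S|):\pi(S)>0\}$ is parallel to some $e_i-e_j$. An integral polytope with such edges is a base polytope \cite{Fuj}, and its lattice points form an M-convex set \cite[Chapter 4]{Mur}. Here the lattice points are exactly $J$. The condition $|S|\le d$ is a lower bound on the last coordinate. Imposing it preserves M-convexity, since an exchange only moves coordinates of $a$ toward those of $b$.

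\emph{Hessians.} Put $w(S)=\phi(|S|)\nu(S)$. The nonzero quadratic derivatives have the form $\partial_z^T\partial_y^{D-|T|-2}$, with Hessian
\[
H_T(w)=\begin{pmatrix}w(T)&(w(T+j))_j\\ (w(T+i))_i&(w(T+i+j)\one\{i\ne j\})_{ij}\end{pmatrix},\qquad i,j\notin T .
\]
If $|T|\ge d-1$, the lower right block vanishes, so there is at most one positive eigenvalue. Otherwise let $k=|T|$ and $g=\partial^Tf_\pi$, which we may assume is nonzero. At $z>0$, the matrix $\left(\begin{smallmatrix}g&\nabla g^\top\\ \nabla g&\nabla^2g\end{smallmatrix}\right)$ has Schur complement $g\nabla^2\log g\preceq0$. Letting $z\to0$ shows that $H_T(\pi)$ has at most one positive eigenvalue. By (F2), so does $H_T(\nu)$. Up to a diagonal congruence, $H_T(w)$ is $H_T(\nu)$ with its upper left entry multiplied by $\phi(k)\phi(k+2)/\phi(k+1)^2\le1$. Lowering a diagonal entry creates no positive eigenvalue.
\end{proof}

\subsection{The entropy inequality}

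\begin{lemma}\label{lem:var}
Let $K$ have law $(p_k)$, whose support is a finite integer interval. If $p_{k-1}p_{k+1}\le\theta p_k^2$ for all $k$, with $0\le\theta<1$, then $\Var K\le1/(1-\theta)$.
\end{lemma}
\begin{proof}
On the support let $g(k)=(\sqrt{p_{k-1}}-\sqrt{p_{k+1}})/\sqrt{p_k}$. Then $\E g(K)=0$ and $\E[Kg(K)]=\sum_k\sqrt{p_kp_{k+1}}\le1$. For consecutive points of the support, with $r=\sqrt{p_{k+1}/p_k}$,
\[
g(k+1)-g(k)\ge(1-\sqrt\theta)(r+1/r)\ge1-\theta .
\]
So $g(k)-(1-\theta)k$ is nondecreasing, and $(1-\theta)\Var K\le\Cov(K,g(K))\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ent}]
Write $\omega=\nu_D$ and scale $F$ so that $\rho=F\omega$ is a probability measure. Let $X_s=K+s^{-1/2}Z$, with $Z$ an independent standard Gaussian. Let $u_s,v_s$ be the densities of $X_s$ under $\rho,\omega$, and let $\rho_{s,x},\omega_{s,x}$ be the conditional laws of $T$ given $X_s=x$. Thus $\omega_{s,x}\propto e^{-s(K-x)^2/2}\omega$.

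Let $p_k=\nu(|S|=k)$. Setting all $z_i$ equal in Theorem~\ref{thm:hom} shows that $k!\,p_k$ is log-concave with no internal zeros. As $p_k=0$ for $k>d$, we get $p_{k-1}p_{k+1}\le(1-1/d)p_k^2$. By Lemma~\ref{lem:var}, the variance of $K$ under every $\omega_{s,x}$ is at most
\[
V(s)=\big(1-(1-1/d)e^{-s}\big)^{-1}.
\]
Tilting by $e^{\tau K}$ only changes $x$. Hence $\log\E e^{\tau(K-\E K)}\le V(s)\tau^2/2$ under $\omega_{s,x}$, for all real $\tau$. Let $\Delta_s(x)$ be the difference of the means of $K$ under $\rho_{s,x}$ and $\omega_{s,x}$. The variational formula for relative entropy gives
\begin{equation}\label{eq:subg}
\Delta_s(x)^2\le2V(s)\KL(\rho_{s,x}\|\omega_{s,x}).
\end{equation}

By the chain rule,
\[
h(s):=\int u_s(x)\KL(\rho_{s,x}\|\omega_{s,x})\,dx=\Ent_\omega F-\KL(u_s\|v_s).
\]
Convexity gives $\KL(u_s\|v_s)\le sd^2/2$, so $h(0+)=\Ent_\omega F$. Both densities are finite Gaussian mixtures that solve the heat equation in the time $t=1/s$. Integration by parts gives $\frac{d}{dt}\KL(u\|v)=-\frac12\int u\,(\partial_x\log\frac uv)^2$, and direct differentiation gives $\partial_x\log\frac{u_s}{v_s}=s\Delta_s$. With \eqref{eq:subg},
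\[
h'(s)=-\tfrac12\int u_s\Delta_s^2\ge-V(s)h(s).
\]
Since $\int_0^{s_0}V=\log(1+d(e^{s_0}-1))=\log\frac{D+1}{D-d+1}$, we obtain $\Ent_\omega F\le\frac{D+1}{D-d+1}h(s_0)$.

Finally, the measures $\omega^x=v_{s_0}(x)\omega_{s_0,x}$ integrate to $\omega$ and are SLC by Corollary~\ref{cor:tilt}. By (F3) and superadditivity,
\[
h(s_0)=\int\Ent_{\omega^x}F\,dx\le\int\cL_{\omega^x}(F)\,dx\le\cL_\omega(F).\qedhere
\]
\end{proof}

\section{Mixing time bounds for exponent at most one}\label{app:mix}

\subsection{Entropy decay and warm starts}

\begin{lemma}\label{lem:drop}
Let $P$ be reversible for $\omega$. Suppose nonzero measures $m_R$ satisfy $\omega(a)P(a,b)\ge\sum_Rm_R(a)m_R(b)/|m_R|$ for all $a,b$. Then $\Ent_\omega(PF)\le\Ent_\omega F-\sum_R\Ent_{m_R}F$.
\end{lemma}
\begin{proof}
Let $N(a,b)\ge0$ be the difference of the two sides of the hypothesis. It is symmetric, with row sums $\omega(a)-\sum_Rm_R(a)$. Let $\Phi(t)=t\log t$, and let $F_R$ be the mean of $F$ under $m_R/|m_R|$. Jensen's inequality gives
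\[
\omega(a)\Phi(PF(a))\le\sum_Rm_R(a)\Phi(F_R)+\sum_bN(a,b)\Phi(F(b)).
\]
Summing over $a$ proves the claim.
\end{proof}

Say that a distribution $\omega$ on $D$-sets has \emph{$\Gamma$-exchange}, where $\Gamma\ge1$, if for all $S,T$ and $u\in S\setminus T$,
\[
\omega(S)\omega(T)\le\Gamma\sum_{j\in T\setminus S}\omega(S-u+j)\,\omega(T-j+u).
\]
The next lemma adapts \cite[Section 3]{ALOVV}.

\begin{lemma}\label{lem:warm}
Suppose $\omega$ has $\Gamma$-exchange. Let $(X_1,\dots,X_D)$ be a uniformly random ordering of a sample from $\omega$.
\begin{enumerate}
\item[(a)] For $i\notin I\subseteq[D]$, almost surely $\Pr(X_i=u\mid X_{[D]-i})\le D\Gamma\Pr(X_i=u\mid X_I)$.
\item[(b)] Run the base exchange walk for $t$ steps from any state. Conditionally on an event of probability at least $1-De^{-t/D}$, its law is pointwise at most $(D\Gamma)^D\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $\omega[U]$ for the mass of the supersets of $U$. Let $U\subseteq R$, $|R|=D-1$ and $u\notin R$. Sum the exchange inequality for $S=R+u$ over all $T\supseteq U$ that omit $u$. The set $T-j+u$ contains $U+u$, and together with $j$ it determines $T$. Adding $\omega(R+u)\omega[U+u]$ to both sides gives
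\[
\omega(R+u)\,\omega[U]\le\Gamma\,\omega[R]\,\omega[U+u].
\]
Take $R$ and $U$ to be the sets of values of $X_{[D]-i}$ and $X_I$. The two probabilities in (a) are $\omega(R+u)/\omega[R]$ and $\omega[U+u]/((D-|I|)\omega[U])$, so (a) follows.

(b) Run the walk on ordered tuples from $x^0$, resampling a uniformly random position at each step. Condition on the sequence of positions, and let $I$ be the set of positions not yet chosen. We claim that the current law is at most $(D\Gamma)^{D-|I|}$ times the law of $X$ given $X_I=x^0_I$. Resampling a position outside $I$ preserves that conditional law. Now suppose $i\in I$ is chosen. By Bayes' rule and (a), the law of $X_{[D]-i}$ given $X_I=x^0_I$ is at most $D\Gamma$ times its law given $X_{I-i}=x^0_{I-i}$. The claim follows by induction. After $t$ steps, $I$ is empty with probability at least $1-De^{-t/D}$.
\end{proof}

\begin{lemma}\label{lem:exch}
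If $\pi$ is SLC and $0\le\alpha\le2$, then $\nu_{2d}$ has $e^{O(d)}$-exchange.
\end{lemma}
\begin{proof}
Let $D=2d$. By Theorem~\ref{thm:hom} with exponent one, and polarization, the measure
\[
\omega'(T)=\pi(T\cap[n])\,\one\{K\le d\}\,\frac{D^{D-K}}{(D-K)!}\binom DK^{-1}
\]
is SLC. We have $1\le D^j/j!\le e^D$ and $1\le\binom Dj\le2^D$ for $0\le j\le D$. So $\nu_D/(\omega')^\alpha$ varies by a factor $e^{O(d)}$ over the common support. Apply (F4) to $\omega'$ and raise the inequality to the power $\alpha$.
\end{proof}

\subsection{The padded exchange walk}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg} satisfies the hypothesis of Lemma~\ref{lem:drop} with equality, for $m_R=\lambda_R/(2d)$. Theorem~\ref{thm:ent} with $D=2d$, applied to functions of $T\cap[n]$, gives by \eqref{eq:star}
\begin{equation}\label{eq:entproj}
\Ent_\nu F\le2\sum_R\Ent_{\lambda_R}F .
\end{equation}
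This proves the contraction.

Next run $\lceil2d\log(8d/\varepsilon)\rceil$ steps. By Lemmas~\ref{lem:warm} and~\ref{lem:exch}, conditionally on an event of probability at least $1-\varepsilon/4$, the law is at most $e^{C_1d^2}\nu$, with $C_1$ absolute. Its relative entropy is then at most $C_1d^2$. After $\lceil4d\log(8C_1d^2/\varepsilon^2)\rceil$ more steps it is at most $\varepsilon^2/8$, so the $\ell_1$ distance is at most $\varepsilon/2$ by Pinsker's inequality. The complementary event contributes at most $\varepsilon/2$.
\end{proof}

\subsection{The Metropolis--Hastings chain}

\begin{proof}[Proof of Theorem~\ref{thm:rsj}]
\emph{Upper bound.} Let $P$ be the kernel and $\omega=\nu_d$. By \eqref{eq:proposal}, $\omega=r_K\mu$ with $r_k=(d-k)!(e/d)^{d-k}$. For distinct $T,T'$ with $R=T\cap T'$ of size $d-1$,
\[
\omega(T)P(T,T')=\min\{r_{K(T)},r_{K(T')}\}\frac{\mu(T)\mu(T')}{d\,|\mu_R|}.
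\]
For $T=T'$, the left side is at least the sum of this expression over $R\subset T$. So Lemma~\ref{lem:drop} applies with $m_R=\frac1d\min\{r_j,r_{j+1}\}\mu_R$, where $j=K(R)$. On the star at $R$,
\begin{equation}\label{eq:mR}
\frac{m_R}{\omega_R}=\frac1d\min\Big\{1,\frac{e(d-j)}d\Big\}\ \text{ where }K=j+1,\qquad
\frac{m_R}{\omega_R}=\frac1d\min\Big\{1,\frac d{e(d-j)}\Big\}\ \text{ where }K=j .
\end{equation}
Put $W(F)=\sum_R\Ent_{m_R}F$. We must show $\Ent_\omega F\le5d^2W(F)$. Let $\omega^k=\omega\one\{K=k\}$ and $\bar F=\E_\omega[F\mid T\cap[n]]$. The chain rule and Jensen's inequality give
\[
\Ent_\omega F\le\sum_k\Ent_{\omega^k}F+\Ent_\nu\bar F .
\]
Each $\omega^k$ is SLC, by Corollary~\ref{cor:tilt} with $x=k$ and $s\to\infty$. By (F3) and superadditivity, the sum is at most $\cL_\omega(F)$. By \eqref{eq:mR} we have $m_R\ge d^{-2}\omega_R$, so $\cL_\omega(F)\le d^2W(F)$.

The functional $W$ is convex and invariant under permutations of the dummies, so $W(F)\ge W(\bar F)$. By \eqref{eq:star} and \eqref{eq:mR}, $W(\bar F)=\sum_R\Ent_{\lambda'_R}\bar F$. Here $R\subseteq[n]$ has size $j\le d-1$ and
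\[
\lambda_R'=\frac{\min\{d-j,d/e\}}d\,\nu(R)\delta_R+\frac{\min\{1,e(d-j)/d\}}d\sum_i\nu(R+i)\delta_{R+i}\ \ge\ \frac{\lambda_R}{2d^2}.
\]
Terms with $|R|=d$ vanish in \eqref{eq:entproj}, so $\Ent_\nu\bar F\le4d^2W(F)$. This proves the contraction, and Pinsker's inequality gives the mixing bound.

\emph{Lower bound.} Let $\nu$ be uniform on $\{[d-1],[d]\}$ and $T_0=[d]$. The element $d$ leaves with probability $p=\frac1d\cdot\frac d{d+e}\cdot\frac ed$, and it returns with probability $\frac1d\cdot\frac e{d+e}=p$. The distance at time $t$ is therefore at least $(1-2p)^t$. Hence $t_{T_0}(\varepsilon)\ge(\frac1{2p}-1)\log\frac1\varepsilon\ge\frac{d^2}{2e}\log\frac1\varepsilon$.
\end{proof}

\section{Mixing time bounds for powers of SR measures}\label{app:sr}

\subsection{A transport inequality}

The following lemma and its proof are due to \cite[Section 4]{OAI}, where they are given for particular matroid weights and in terms of omitted elements. We repeat the argument because we need general weights.

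Take a ground set made of two elements $s,t$ and pairs $\{l^0,l^1\}$, $l\in[n-1]$. A \emph{choice} on $I\subseteq[n-1]$ is a set with one element from each pair in $I$. In the statement, $\sigma$ ranges over choices on $[n-1]$ and $\tau$ over choices on $[n-1]-l$.

\begin{lemma}\label{lem:transport}
Let $w$ be an $n$-homogeneous SLC measure on this ground set, and let $g$ be a real function of $\sigma$. Put $Z_s=\sum_\sigma w(\sigma+s)$, $Z_t=\sum_\sigma w(\sigma+t)$, and
\[
v_l=\sum_\tau w(\tau+s+t),\qquad \mathcal E_l=\sum_\tau w(\tau+l^0+l^1)\big(g(\tau+l^1)-g(\tau+l^0)\big)^2 .
\]
Then
\[
\Big|\sum_\sigma\big(Z_tw(\sigma+s)-Z_sw(\sigma+t)\big)g(\sigma)\Big|\le\sqrt{Z_sZ_t}\sum_l\sqrt{v_l\mathcal E_l}.
\]
\end{lemma}
\begin{proof}
By (F1) and continuity, we may assume $w>0$ on all $n$-sets. Given a choice $\sigma$ on $[j]$, label the available elements by $s,t,1,\dots,j$, where $i\le j$ denotes the element of pair $i$ outside $\sigma$. Let $c_i(\sigma)$ be the total weight of the sets made of $\sigma$, the element labeled $i$, and a choice on the later pairs.

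Set $h_s=Z_t$ and $h_t=-Z_s$. Recursively define $h_j$, as a function of the first $j$ choices, by
\begin{equation}\label{eq:balance}
\sum_{i\in\{s,t,1,\dots,j\}}c_i(\sigma)h_i=0 .
\end{equation}
This also holds for $j=0$. Let $\sigma$ be a choice on $[l-1]$. For old labels $i$ we have $c_i(\sigma+l^0)+c_i(\sigma+l^1)=c_i(\sigma)$, while $c_l(\sigma+l^0)=c_l(\sigma+l^1)=:\kappa(\sigma)$. Hence $h_l(\sigma+l^1)=-h_l(\sigma+l^0)=:\eta(\sigma)$.

For a choice $\sigma$ on $[j]$ and $l>j$, define a matrix $V_l(\sigma)$ with zero diagonal. Its $(i,i')$ entry is the total weight of the sets made of $\sigma$, the elements labeled $i,i'$, and a choice on the later pairs other than $l$. Put $Q_l(\sigma)=h^\top V_l(\sigma)h$. If $j+1<l$, the values of $Q_l$ at the two extensions of $\sigma$ sum to $Q_l(\sigma)$. Indeed, old entries add, while new entries agree and are multiplied by opposite values of $h_{j+1}$. So the sum of $Q_l$ over choices on $[l-1]$ is $Q_l(\varnothing)=-2Z_sZ_tv_l$.

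Fix a choice $\sigma$ on $[l-1]$. Differentiate $f_w$ in the elements of $\sigma$. For each pair $i>l$, apply $\partial_{i^0}+\partial_{i^1}$ and set both variables to zero. By (F1), the Hessian $A$ of the resulting quadratic has at most one positive eigenvalue. Its block on the old labels is $V_l(\sigma)$. Writing $e_0,e_1$ for the coordinate vectors of $l^0,l^1$, we have
\[
A(e_0,e_0)=A(e_1,e_1)=0,\quad A(e_0,e_1)=\kappa,\quad A(h,e_0)=\kappa\eta,\quad A(h,e_1)=-\kappa\eta .
\]
The vector $\xi=h+\eta(e_0-e_1)$ is $A$-orthogonal to $e_0+e_1$, on which $A$ is positive. Hence $0\ge A(\xi,\xi)=Q_l(\sigma)+2\kappa\eta^2$. Summing over $\sigma$ gives $\sum\kappa\eta^2\le Z_sZ_tv_l$.

Finally, multiply \eqref{eq:balance} at $j=n-1$ by $g(\sigma)$ and sum. The labels $s,t$ give the sum to be bounded. The label $l$ gives
\[
\sum_\tau w(\tau+l^0+l^1)\,\eta(\tau|_{[l-1]})\big(g(\tau+l^1)-g(\tau+l^0)\big),
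\]
whose absolute value is at most $\sqrt{Z_sZ_tv_l\mathcal E_l}$ by Cauchy--Schwarz.
\end{proof}

\subsection{A Poincar\'e inequality for sets of fixed size}

In this subsection and the next, $\pi$ is a $k$-homogeneous SR measure on at most $n$ elements, $1\le\alpha\le2$, and $\mu\propto\pi^\alpha$ is a probability measure.

\begin{prop}\label{prop:fixed}
For every $F$, $\Var_\mu F\le18nk^2\,\cV_\mu(F)$.
\end{prop}
\begin{proof}
Let $\psi=\sqrt\mu$ and $m_x=\mu(x\in S)$, so that $\sum_xm_x=k$. Discard elements with $m_x=0$. Write $\one_y$ for the indicator of $y\in S$, and $\cV=\cV_\mu(F)$.

\emph{Step 1: transport.} By (F5) and Theorem~\ref{thm:hom} with exponent $\alpha/2$, both $\psi$ and its complement are SLC. By (F1), so is
\[
w\big(\{x^1:x\in A\}\cup\{x^0:x\notin B\}\big)=\psi(A)\psi(B).
\]
Fix $y$ and apply Lemma~\ref{lem:transport} with $s=y^1$ and $t=y^0$. A choice $\sigma$ corresponds to the set $U=\{x:x^1\in\sigma\}$. Given a function $G$ on $k$-sets, take $g=G(U+y)$ if $|U|=k-1$, $g=G(U)$ if $|U|=k$, and $g=0$ otherwise. Then $Z_s=m_y$, $Z_t=1-m_y$, and $v_x=\sum_R\psi(R+x)\psi(R+y)\le\sqrt{m_xm_y}$. The lemma and Cauchy--Schwarz give
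\begin{equation}\label{eq:covG}
\frac{\Cov_\mu(G,\one_y)^2}{m_y}\le n\sum_{A\not\ni y}\sum_{x\in A}a\,b_x\big(G(A)-G(B_x)\big)^2,
\end{equation}
where $B_x=A-x+y$, $a=\sqrt{m_y}\,\psi(A)$ and $b_x=\sqrt{m_x}\,\psi(B_x)$.

\emph{Step 2: smoothing.} Extend $F$ arbitrarily to all $k$-sets. Let $c(R)$ be the mean of $F$ on the star $\mu_R$, or zero if that star has no mass. Put
\[
r(A,x)=F(A)-c(A-x),\qquad E(A)=\sum_{x\in A}r(A,x)^2,
\]
so that $\cV=\sum_A\mu(A)E(A)$. Define $G=G_y$ as follows. If $y\in B$, let $G(B)=c(B-y)$. If $y\notin A$, choose $x^*\in A$ maximizing $b_x$ and let $G(A)=c(A-x^*)$. Then
\[
\Cov_\mu(F-G_y,\one_y)=(1-m_y)\sum_{B\ni y}\mu(B)r(B,y)-m_y\sum_{A\not\ni y}\mu(A)r(A,x^*).
\]
Its square is at most $2m_y\sum_{B\ni y}\mu(B)r(B,y)^2+2m_y^2\cV$. Therefore
\begin{equation}\label{eq:error}
\sum_y\Cov_\mu(F-G_y,\one_y)^2/m_y\le2(k+1)\cV .
\end{equation}

The difference $\delta_x=G(A)-G(B_x)=c(A-x^*)-c(A-x)$ vanishes for $x=x^*$. For other $x$, since $B_x-x^*=B_{x^*}-x$, it has two expressions:
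\[
\delta_x=r(A,x)-r(A,x^*)=r(B_x,y)-r(B_x,x^*)+r(B_{x^*},x)-r(B_{x^*},y).
\]
Use $ab_x\le\frac12(a^2+b_x^2)$. Bound $a^2\delta_x^2$ by the first expression, and $b_x^2\delta_x^2$ by the second together with $b_x\le b_{x^*}$. This gives
\[
\sum_{x\in A}ab_x\delta_x^2\le k\,m_y\mu(A)E(A)+2\sum_{x\in A}m_x\mu(B_x)\big(E(B_x)+k\,r(B_x,y)^2\big).
\]
Now sum over $y$ and $A\not\ni y$. The first term contributes at most $k^2\cV$. In the second, reindex by $B=B_x$, $y\in B$ and $x\notin B$. It contributes at most $2k\sum_B\mu(B)\cdot2kE(B)=4k^2\cV$. With \eqref{eq:covG} and \eqref{eq:error},
\begin{equation}\label{eq:linear}
\sum_y\Cov_\mu(F,\one_y)^2/m_y\le\big(10nk^2+4(k+1)\big)\cV\le18nk^2\cV .
\end{equation}

\emph{Step 3: induction on $k$.} For $k=1$ we have $\Var_\mu F=\cV$. In general, conditioning on a uniformly random element of $S$ gives
\[
\Var_\mu F=\frac1k\sum_y\Var_{\mu\one_y}F+\frac1k\sum_y\frac{\Cov_\mu(F,\one_y)^2}{m_y}.
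\]
By (F5) and induction, $\Var_{\mu\one_y}F\le18n(k-1)^2\sum_{R\ni y}\Var_{\mu_R}F$. Each $R$ has $k-1$ elements. With \eqref{eq:linear}, $\Var_\mu F\le18n((k-1)^2+k)\cV\le18nk^2\cV$.
\end{proof}

\subsection{Removing the size of the ground set}

The next lemma comes from the exchange inequality for SR measures in \cite[Section 4]{ALOVV}. We include the short argument.

\begin{lemma}\label{lem:srexch}
The measure $\mu$ has $k^3$-exchange.
\end{lemma}
\begin{proof}
By H\"older's inequality it suffices to show
\[
\sqrt{\pi(S)\pi(T)}\le\sum_{j\in T\setminus S}\sqrt{\pi(S-u+j)\pi(T-j+u)}.
\]
By (F5), we may assume that $S,T$ have positive weight and partition the ground set. Let their size be $q$. Being homogeneous and SR, $f_\pi$ has no zero with all real parts positive. Substitute $z_u=1$, $z_i=1/t$ on $S-u$, and $z_j=\beta_jt$ on $T$, where $\beta_j>0$. After multiplying by $t^{q-1}$ we get a polynomial $\sum a_it^i$ of degree $2q-1$. Its roots $\zeta$ are nonzero with nonpositive real parts, and one of them is real. Hence
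\[
1\le\Big(\sum\zeta^{-1}\Big)\Big(\sum\zeta\Big)=\frac{a_1a_{2q-2}}{a_0a_{2q-1}}
=\frac{\big(\sum_j\beta_j\pi(S-u+j)\big)\big(\sum_j\beta_j^{-1}\pi(T-j+u)\big)}{\pi(S)\pi(T)}.
\]
Take the infimum over $\beta$.
\end{proof}

\begin{prop}\label{prop:free}
For every $F$, $\Var_\mu F\le200k^8\,\cV_\mu(F)$.
\end{prop}
\begin{proof}
Let $(X_1,\dots,X_k)$ be a random ordering of a sample from $\mu$, and let $q$ be the law of $X_1$. Let $w_j$ be the density of $(X_1,\dots,X_j)$ with respect to $q^{\otimes j}$. Lemmas~\ref{lem:warm}(a) and~\ref{lem:srexch} give $w_j\le k^{4j}$.

Put $N=2k^6$. Draw $I\in\binom{[N]}k$ and $v\in[n]^N$ with probability $\binom Nk^{-1}w_k(v_I)\prod_{i\le N}q(v_i)$. Then $S=\{v_i:i\in I\}$ has law $\mu$. Given $v$, the law $\mu^v$ of $I$ is proportional to $w_k(v_I)$. It is the $\alpha$th power of an SR measure on $[N]$, obtained from $f_\pi$ by the substitution $z_x=q(x)^{-1/\alpha}\sum_{i:v_i=x}t_i$. Proposition~\ref{prop:fixed} gives
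\[
\E\Var(F(S)\mid v)\le18Nk^2\,\E\,\cV_{\mu^v}(F)\le18Nk^2\,\E\sum_{x\in S}\big(F(S)-c(S-x)\big)^2=18Nk^2\,\cV_\mu(F).
\]
In the middle step we used the star means $c$ of $\mu$ as the centering constants for the stars of $\mu^v$.

Let $I'$ be a conditionally independent copy of $I$ given $v$, with set $S'$. Put $L(v)=\binom Nk^{-1}\sum_Jw_k(v_J)$. The triple $(I,I',v)$ has probability
\[
\binom Nk^{-2}\frac{w_k(v_I)w_k(v_{I'})}{L(v)}\prod_iq(v_i).
\]
Fix disjoint $I,I'$ and the entries of $v$ on $I\cup I'$. Average $L$ over the other entries, drawn independently from $q$. With $J$ a uniform $k$-subset of $[N]$, the result is at most
\[
\E_J\,k^{4|J\cap(I\cup I')|}\le\sum_j\binom{2k}j\Big(\frac{k^5}N\Big)^j\le e .
\]
By Jensen's inequality the average of $1/L$ is at least $1/e$. At least a fraction $1-k^2/N\ge\frac12$ of all pairs $I,I'$ are disjoint. Thus $\Pr(S=A,S'=B)\ge\mu(A)\mu(B)/(2e)$, and
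\[
\E\Var(F(S)\mid v)=\tfrac12\E\big(F(S)-F(S')\big)^2\ge\Var_\mu F/(2e).
\]
Since $72e<200$, the proposition follows.
\end{proof}

\subsection{Sets of varying size}

\begin{proof}[Proof of Theorem~\ref{thm:sr}]
The kernel of Algorithm~\ref{alg} is positive semidefinite, with Dirichlet form $\frac1{2d}\sum_R\Var_{\lambda_R}F$. If $\pi$ is homogeneous, then $\nu_R\le\lambda_R$, and Propositions~\ref{prop:fixed} and~\ref{prop:free} give $1/\gamma=O(Md^3)$.

For general $\pi$, we first show that $p_k=\nu(|S|=k)$ is unimodal. Let $\psi=\pi^{\alpha/2}$. By (F5) and Theorem~\ref{thm:hom}, the polynomials
\[
\sum_S\psi(S)z^S\frac{y^{n-|S|}}{(n-|S|)!}\qquad\text{and}\qquad\sum_S\psi(S)z^{[n]\setminus S}\frac{x^{|S|}}{|S|!}
\]
are SLC. Multiply them, differentiate once in each $z_i$, and set $z=0$. By (F1), the sequence $\sum_{|S|=k}\pi(S)^\alpha$ is log-concave with no internal zeros. So is its truncation $(p_k)$.

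Let $F_k$ be the mean of $F$ at size $k$, when $p_k>0$. For $1\le k\le d$, let $V_k$ be the variance of $F$ for the unnormalized restriction of $\nu$ to sizes $k-1$ and $k$. The variances within sizes sum to at most $\sum_kV_k$. Also $\min\{p_{k-1},p_k\}(F_k-F_{k-1})^2\le2V_k$. Let $k^*$ be a mode of $p$. By Cauchy--Schwarz and unimodality,
\[
\sum_jp_j(F_j-F_{k^*})^2\le d^2\sum_k\min\{p_{k-1},p_k\}(F_k-F_{k-1})^2 .
\]
Hence $\Var_\nu F\le3d^2\sum_kV_k$.

To bound $V_k$, add a new element $*$ to each set of size $k-1$. By (F5), this gives the $\alpha$th power of a $k$-homogeneous SR measure on $n+1$ elements, to which both propositions apply. Its stars are indexed by sets $R\subseteq[n]$ of size $k-1$, and by sets $R+*$ with $|R|=k-2$. Once $*$ is forgotten, each star is at most $\lambda_R$, and each $R$ occurs for at most two values of $k$. Thus $\sum_kV_k=O(Md^2)\sum_R\Var_{\lambda_R}F$, and $1/\gamma=O(Md^5)$.

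Finally, apply Lemmas~\ref{lem:warm} and~\ref{lem:exch}. After $O(d\log(d/\varepsilon))$ steps, conditionally on an event of probability at least $1-\varepsilon/4$, the law is at most $e^{O(d^2)}\nu$. After $t$ more steps, its $\ell_1$ distance from $\nu$ is at most $e^{O(d^2)}(1-\gamma)^t$. This gives the mixing bound.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{SLC distributions with exponent above one}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Since $\alpha>1$, we can fix $p\in(\frac12,1)$ and an integer $L$ with $p^\alpha<\frac{L-1}{2L}$. For large $h$, let $n=2Lh$ and $d=n-h$. Let $b(u)=\binom hup^u(1-p)^{h-u}$, with mode $u_0=\lfloor(h+1)p\rfloor<h$. For $A\subseteq[n]$ of size $Lh$ and $|S|=d$, put $u(S)=|A\setminus S|$ and
\[
w_A(S)=\phi(u(S)),\qquad\phi(u)=\frac{b(\min\{u,u_0\})}{b(u)}.
\]
The generating polynomial of $w_A$ is the polarization, in both variables, of
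\[
(Lh)!^2\sum_{u=0}^h\frac{\phi(u)}{u!\,(h-u)!}\cdot\frac{x^{Lh-u}}{(Lh-u)!}\cdot\frac{y^{Lh-h+u}}{(Lh-h+u)!}.
\]
The sequence $\phi(u)/(u!(h-u)!)$ is a geometric sequence times $b(\min\{u,u_0\})$. It is log-concave because $u_0$ is a mode of the log-concave sequence $b$. So $w_A$ is SLC by (F1). Its total mass does not depend on $A$, so we may treat $w_A$ itself as the oracle.

Call a $d$-set \emph{revealing} if $u(S)>u_0$. The other $d$-sets have $w_A=1$, so their total $w_A^\alpha$-weight is at most $\binom nh$. Since $b(u_0)\ge1/(h+1)$, the sets with $u(S)=h$ have total weight
\[
\binom{Lh}h\phi(h)^\alpha\ge\binom nh\Big(\frac{L-1}{2Lp^\alpha}\Big)^h(h+1)^{-\alpha}.
\]
Hence a sample from $\nu\propto w_A^\alpha$ is revealing with probability $1-o(1)$.

Now choose $A$ uniformly at random. By Hoeffding's inequality for sampling without replacement, a fixed $d$-set is revealing with probability at most $\delta=e^{-2(p-1/2)^2h}$. Run an algorithm limited to $Q$ queries on the oracle $\one\{|S|=d\}$. With probability at least $1-(Q+1)\delta$, neither its queries nor its output are revealing. In that case its run on $w_A$, with the same random bits, is identical. So for some $A$, its output on $w_A$ is revealing with probability at most $(Q+1)\delta$. Accuracy $\frac12$ in $\ell_1$ forces $(Q+1)\delta\ge\frac34-o(1)$.
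\end{proof}

\subsection{Determinantal point processes with exponent above two}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Let $d=2j$ and let $U$ be an orthogonal $d\times d$ matrix. On $d$-sets of columns of $[\,I\mid U\,]$, let $w(S)$ be the squared determinant. Then $\pi\propto w$ is a projection DPP. Let $\ell(S)$ be the number of columns taken from $U$. The two sets with $\ell=0$ and $\ell=d$ have weight $1$. Put $W=\sum_{\ell(S)=j}w(S)^\alpha$.

Take $U$ Haar distributed. Each of the $\binom{2j}j^2$ weights with $\ell=j$ is a squared $j\times j$ minor of $U$. Such a squared minor $X$ has Wilks' distribution: it is a product of independent $\mathrm{Beta}(i/2,j/2)$ variables, $i=1,\dots,j$ \cite[Section 10.5]{Muir}. A $\mathrm{Beta}(a,b)$ variable has third moment at most $(\frac{a+2}{a+b})^3$. Therefore
\[
(\E X^3)^{1/3}\le\prod_{i=1}^j\frac{i+4}{i+j}=\binom{j+4}4\binom{2j}j^{-1}.
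\]
Let $\beta=\min\{\alpha,3\}>2$. Since $X\le1$, we have $\E X^\alpha\le(\E X^3)^{\beta/3}$, and so
\[
\E W\le\binom{j+4}4^3\binom{2j}j^{2-\beta}=e^{-\Omega(d)}.
\]
Fix $U$ with $W\le\E W$.

One of the regions $\{\ell<j\}$ and $\{\ell>j\}$ has $\nu$-mass at most $\frac12$, and each has $w^\alpha$-weight at least $1$. A step that leaves this region must land in $\{\ell=j\}$. By stationarity, the bottleneck ratio of the region is at most $W$. The worst-case mixing time is therefore at least $1/(4W)$ \cite[Section 7.2]{LP}.
\end{proof}

\end{document}
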